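# The Best Case for the Explainer: An Isoperimetric Analysis of LIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIME explains a prediction by fitting a linear surrogate near the instance. Garreau and von Luxburg showed that this surrogate is inaccurate even for linear models, and guessed that other models fare worse. We ask which models LIME fits best. For their algorithm with quartile bins, at every bandwidth, we confirm the guess in high dimension and generic orientation. Linear models have the smallest average loss among all models of a given variance, and linear classifiers among all classifiers with given class proportions. We compute these minima and show that only nearly linear classifiers approach the second one. Without discretization, the result for classifiers is exact in every dimension, for general losses and the usual penalties. For the default weights, we obtain sharp bounds among classifiers with small influences. The proofs rest on a differential form of Borell's noise stability inequality.

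## 1 Introduction

### 1.1 Faithfulness

LIME (Ribeiro et al., 2016) explains a prediction of a black-box model through the coefficients of a simple surrogate. These coefficients describe the model only to the extent that the surrogate fits it. A user who sees a poor fit would like to know whether another model could have been fitted better.

The first analysis of LIME (Garreau and von Luxburg, 2020a) treats linear models and finds the surrogate imperfect already there. To justify this restriction, the authors offer the guess that more complicated models behave worse. To our knowledge, the guess has not been examined. We read it as an extremal problem for the loss that LIME itself minimizes: **which models does LIME fit best?**

The answer is not obvious. The surrogate is refitted at each instance, so a well-fitted model need not be simple globally. Moreover, the surrogate is linear in bin indicators rather than in the inputs, and the indicator of a central bin can detect $x_j^2$ better than $x_j$. A ball is therefore a serious competitor to a half-space.

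### 1.2 Contributions

1. For the algorithm of Garreau and von Luxburg, **linear models and linear classifiers are asymptotically the best case**, among all models placed in a random orientation. No smoothness is assumed.
2. The optimal loss has a **closed form**, and a classifier that nearly attains it is nearly linear.
3. Without discretization, a linear classifier is **exactly optimal in every dimension**, for a large class of losses and penalties.
4. For the default weights, we give **sharp lower bounds on the loss and on the local error** of classifiers with small influences.

Section 2 fixes the notation. Section 3 states the results, Section 4 discusses them, Section 5 outlines the main proof, and Section 6 lists open questions. Complete proofs are in the supplementary material.

## 2 LIME: Outline and notation

### 2.1 Intuition

To explain $f:\mathbb R^d\to\mathbb R$ at $\xi$, TabularLIME cuts each axis into bins and draws new examples $x$. It records in $z_j\in\{0,1\}$ whether $x_j$ shares the bin of $\xi_j$. It then regresses $f(x)$ on $z$, with weights that favor examples near $\xi$. We study the residual of this regression, averaged over the instances.

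### 2.2 Implementation choices and notation

**Sampling and weights.** We follow Garreau and von Luxburg (2020a), in standardized coordinates. The examples are drawn from $\mathcal N(0,\mathrm{Id})$ and weighted by $\exp(-|x-\xi|^2/(2\nu^2))$, where $|\cdot|$ is the Euclidean norm. We use the default $p=4$ bins, cut at $0$ and $\pm q$. Here $q=\Phi^{-1}(3/4)$, and $\Phi,\varphi$ are the standard normal distribution function and density. Weighting turns the sampling law into
$$P_\xi=\mathcal N(\rho\xi,(1-\rho)\mathrm{Id}),\qquad \rho=\frac1{1+\nu^2}.$$

**Loss.** As the number of examples grows, the weighted residual divided by the total weight converges to its population value. We draw the instance $\xi$ from $\mathcal N(0,\mathrm{Id})$ and set
$$\mathcal L(f)=\mathbb E_\xi\min_{\beta_0,\beta}\ \mathbb E_{x\sim P_\xi}\big(f(x)-\beta_0-\beta^\top z\big)^2 .$$
Averaged over $\xi$, the law of $x$ is $\mathcal N(0,s^2\mathrm{Id})$, with $s^2=1-\rho+\rho^2$. Means, variances and probabilities involving $f$ refer to this law.

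A *classifier* is a measurable $f$ with values in $\{0,1\}$, and its *share* is $m=\mathbb Ef$. It is *linear* if it is the indicator of a half-space.

**Orientation.** The bins favor models that are aligned with them. To compare the shapes of models, we put $f_U(x)=f(Ux)$ for a uniformly random orthogonal matrix $U$, and $\bar{\mathcal L}(f)=\mathbb E_U\mathcal L(f_U)$.

### 2.3 Related work

**Theory of LIME.** The limit coefficients are known for general models on tabular data (Garreau and von Luxburg, 2020b) and without discretization (Agarwal et al., 2021). Laugel et al. (2018) and Tan et al. (2023) observe poor fidelity and propose other samplers. Bhattacharjee and von Luxburg (2024) construct a high-dimensional example in which accurate linear explanations must have exponentially small regions. Bouyahia and Kalogeratos (2026) state an informal lower bound on the error in terms of curvature. These works do not optimize over the model.

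**Noise stability.** Half-spaces maximize Gaussian noise stability (Borell, 1985), and near maximizers are close to half-spaces (Mossel and Neeman, 2015; Eldan, 2015). The discrete counterpart is the Majority Is Stablest theorem (Mossel et al., 2010).

We borrow three ideas. The first is the version of Borell's theorem for convex functions, for which see also Kindler et al. (2015). The second is Eldan's expression of the derivative of noise stability through local centroids, with his comparison of these centroids. The third is that a polynomial of high rank acts like a new Gaussian variable, as in De and Servedio (2014).

## 3 Theoretical value of the smallest loss of the surrogate model

The answer depends on the bandwidth through two numbers in $(0,1)$:
$$r=\frac{\rho^2}{s^2}=\frac1{1+\nu^2+\nu^4},\qquad \kappa=\mathbb E_\xi\,\frac{\theta_1^2}{(1-\rho)\,\alpha_1(1-\alpha_1)} .$$
Here $\alpha_j=P_\xi(z_j=1)$ and $\theta_j=-\mathrm{Cov}_{P_\xi}(x_j,z_j)$ are the coefficients of Garreau and von Luxburg (2020a). Thus $\kappa$ is the mean squared correlation between a feature and its indicator.

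Let $\Lambda_m(r)$ be the probability that two standard normal variables with correlation $r$ are both below $\Phi^{-1}(m)$. Define
$$\Psi(m,r,\kappa)=m-\Lambda_m(r)-\kappa(1-r)\Lambda_m'(r).$$
For balanced classes,
$$\Psi(\tfrac12,r,\kappa)=\frac1{2\pi}\Big(\arccos r-\kappa\sqrt{\tfrac{1-r}{1+r}}\Big).$$

**Theorem 3.1 (Linear is the best case).** *Fix $\nu>0$. There is a sequence $\varepsilon_d\to0$, depending only on $\nu$, such that every $f:\mathbb R^d\to\mathbb R$ of finite variance satisfies the following.*

*(a) Most orientations are alike:* $\mathbb E_U|\mathcal L(f_U)-\bar{\mathcal L}(f)|\le\varepsilon_d\operatorname{Var}f$.

*(b) We have $\bar{\mathcal L}(f)\ge\big((1-r)(1-\kappa)-\varepsilon_d\big)\operatorname{Var}f$. If $f(x)=a^\top x+b$, then $\mathcal L(f)=(1-r)(1-\kappa)\operatorname{Var}f$.*

*(c) If $f$ is a classifier of share $m$, then*
$$\bar{\mathcal L}(f)\ge\Psi(m,r,\kappa)-\varepsilon_d .$$
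*If it is a linear classifier, then also $\bar{\mathcal L}(f)\le\Psi(m,r,\kappa)+\varepsilon_d$.*

*Moreover, if classifiers $f_d$ on $\mathbb R^d$ have share $m\in(0,1)$ and $\bar{\mathcal L}(f_d)\to\Psi(m,r,\kappa)$, then $\mathbb P(f_d\ne g_d)\to0$ for some linear classifiers $g_d$.*

Without discretization, neither the rotation nor the limit is needed. For a cost $C$ and a penalty $\Omega$, let
$$\mathcal L^{\rm c}(f)=\mathbb E_\xi\inf_{\beta_0,\beta}\Big\{\mathbb E_{x\sim P_\xi}C\big(f(x),\beta_0+\beta^\top x\big)+\Omega(\beta)\Big\}.$$
Assume that $C(0,\cdot)$ and $C(1,\cdot)$ are nonnegative, continuous and of at most polynomial growth, and that $C(1,\cdot)-C(0,\cdot)$ is nonincreasing. This covers the squared, absolute, hinge and logistic losses. Let $\Omega$ be a nonnegative multiple of the ridge, Lasso or $\ell_0$ penalty.

**Theorem 3.2 (Continuous features).** *For all $d\ge1$, $\nu>0$ and $m\in(0,1)$, the classifier $\mathbf 1\{x_1\ge t\}$ of share $m$ minimizes $\mathcal L^{\rm c}$ among all classifiers of share $m$. For the squared loss with $\Omega=0$, the minimum is $\Psi(m,r,1)$, and the minimizers are exactly the linear classifiers, up to null sets.*

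Finally, consider the default implementation without penalty, as in Garreau and von Luxburg (2020b). It samples from a product law $P_0$ under which the $p\ge2$ bins of each feature are equally likely. Its weights are $\exp(-|\mathbf 1-z|^2/(2\nu^2))$.

We draw $\xi$ from $P_0$. Write $\mathcal L^{\rm def}$ for the average loss and $\hat f(\xi)$ for the surrogate's prediction at its own instance. The *influence* of feature $j$ is $\mathbb E_{P_0}\mathrm{Var}(f\mid x_i,\,i\ne j)$. Set
$$\eta=\frac{1-e^{-1/(2\nu^2)}}{1+(p-1)e^{-1/(2\nu^2)}},\qquad \kappa_p=\frac{1+(p-1)\eta}{(p-1)(1+\eta)}\le1 .$$

**Theorem 3.3 (Default weights).** *Given $p\ge2$ and $\nu_0,\varepsilon>0$, there is $\tau>0$ with the following property. For every $d$, every $\nu\ge\nu_0$, and every classifier with $\mathbb E_{P_0}f=m$ and all influences at most $\tau$,*
$$\mathcal L^{\rm def}(f)\ge\Psi(m,\eta^2,\kappa_p)-\varepsilon,\qquad \mathbb E\big[f(\xi)\big(f(\xi)-\hat f(\xi)\big)\big]\ge\Psi(m,\eta,1)-\varepsilon .$$
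*For fixed $\nu$ and $m$, both values of $\Psi$ are attained as $d\to\infty$ by classifiers that are linear in the bin indicators.*

## 4 Consequences of our main results

**A ceiling on the fit.** Take the default values $p=4$ and $\nu^2=0.75d$, and balanced classifiers whose largest influence tends to zero as $d$ grows. Then $\eta\to0$. By Theorem 3.3, the surrogate asymptotically captures at most $2/(3\pi)\approx21\%$ of the variance. On positive instances, where the model outputs $1$, its average prediction is at most $1/2+1/\pi\approx0.82$. Both limits are sharp. A low score is therefore **not evidence that the model is complicated**.

**Influence of the bandwidth.** As $\nu\to0$, we have $\Psi(\frac12,r,\kappa)\sim(2-\kappa)\nu/(2\sqrt2\,\pi)$. The best loss of a balanced classifier thus decreases only linearly in $\nu$. In this regime, removing the discretization improves it by a factor of at most two.

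**Noise stability.** Let $S(r)$ be the noise stability of a set of Gaussian measure $m$. Our key inequality, Proposition 8.1, says that
$$r\mapsto\frac{\Lambda_m(r)-S(r)}{1-r}\quad\text{is nondecreasing on }[0,1).$$
Borell's theorem says that this function, which vanishes at $0$, is nonnegative. Inequality (11.1) sharpens Majority Is Stablest in the same way.

**Role of the orientation.** Theorem 3.1 cannot hold for every $U$. Take $f=\mathbf 1\{x_1\ge0\}$ and $\nu\le1$. Use a constant surrogate when $\rho|\xi_1|\ge q/2$, and $z_1$ or $1-z_1$ otherwise. This gives $\mathcal L(f)\le\Phi(-q/(2\nu))$, which is far below $\Psi$ for small $\nu$.

**Other limitations.** We work in the limit of infinitely many examples and give no rate for $\varepsilon_d$. In Theorems 3.1 and 3.2, class proportions are those of the weighted examples, which can differ from those of the instances. We prove Theorem 3.1 for four bins only.

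## 5 Proof of Theorem 3.1

**Outline.** We write the loss as the squared norm of the model minus a quadratic form, the part that the surrogate captures. We then maximize this form.

**The Gaussian inequality.** With continuous features, the form is $S(r)+(1-r)S'(r)$. Half-spaces maximize the first term. They cannot maximize the second at every $r$, since $\int_0^1S'=m-m^2$ for all sets. However, the sum is bounded by the mean of a *convex* function of the local class proportion, and Borell's theorem applies to that.

**Discretization.** In a random orientation, the indicators see two things: linear variation, and variation in the distance to the origin. A one-dimensional estimate shows that LIME captures less of $x_j^2$ than of $x_j$, once both are standardized.

**Concluding the proof.** We replace the distance to the origin by a new Gaussian coordinate. This preserves the share and, asymptotically, can only increase the captured part. The Gaussian inequality in dimension $d+1$ then applies.

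## 6 Conclusion and future directions

Measured by its own loss, LIME works best on linear models, so their defect is a lower bound for all models in generic orientation. We leave open the extension of Theorem 3.1 to other numbers of bins, for which only Lemma 12.1 is missing. We also do not know the optimal model for the mean squared local error, or for more than two classes.

---

# Supplementary material

Section 8 proves the Gaussian inequality and Section 9 handles the discretization. Theorem 3.1 is proved in Section 10, and Theorems 3.2 and 3.3 in Section 11. Section 12 contains the one-dimensional estimate and the external results.

## 7 Setting

Let $\xi$ and $G$ be independent standard Gaussian vectors. Write
$$x=\rho\xi+\sqrt{1-\rho}\,G,\qquad X=x/s=\sqrt r\,\xi+\sqrt{1-r}\,G,\qquad F(X)=f(sX).$$
The symbol $\|\cdot\|$ denotes the $L^2$ norm. Let $h_k$ be the orthonormal Hermite polynomials and $h_{\mathbf n}(X)=\prod_jh_{n_j}(X_j)$. Let $\mathcal H_N$ be the span of those of total degree $N$, and $F_N$ the projection of $F$ on $\mathcal H_N$.

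Let $F^{[k]}$ be the part of $F(X)$ of Hermite degree $k$ in $G$. The Hermite addition formula gives
$$\|F^{[k]}\|^2=\sum_N\binom Nk(1-r)^kr^{N-k}\|F_N\|^2 .\tag{7.1}$$

Put $M_F=\mathbb E[F(X)\mid\xi]=F^{[0]}$ and $\bar z_j=(z_j-\alpha_j)/\sqrt{\alpha_j(1-\alpha_j)}$. Given $\xi$, the variables $1,\bar z_1,\dots,\bar z_d$ are orthonormal. Hence
$$\mathcal L(f)=\|F\|^2-Q(F),\qquad Q(F)=\|M_F\|^2+\sum_j\big\|\mathbb E[F(X)\bar z_j\mid\xi]\big\|^2.\tag{7.2}$$

We will compare $Q$ with
$$J_{r,\kappa}(F)=S_F(r)+\kappa(1-r)S_F'(r)=\sum_N\lambda_N\|F_N\|^2,$$
where $S_F(r)=\sum_Nr^N\|F_N\|^2$ and $\lambda_N=r^N+\kappa N(1-r)r^{N-1}$. We omit the subscripts of $J$ when they are clear.

If $B$ is binomial with parameters $N$ and $1-r$, then $\lambda_N=(1-\kappa)\mathbb P(B=0)+\kappa\mathbb P(B\le1)$. For $\kappa\in[0,1]$, the sequence $\lambda_N$ is therefore nonincreasing, from $1$ to $0$. Both $\sqrt Q$ and $\sqrt J$ are seminorms bounded by $\|\cdot\|$. For $H_m(X)=\mathbf 1\{X_1\le\Phi^{-1}(m)\}$ we have $S_{H_m}=\Lambda_m$, so $J(H_m)=m-\Psi(m,r,\kappa)$.

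## 8 The Gaussian inequality

In this section, the dimension, $r\in(0,1)$ and $\kappa\in[0,1]$ are arbitrary. The function $F$ has values in $[0,1]$ and mean $m$. We first recall the convex form of Borell's theorem.

**Lemma 8.1 (Convex comparison).** *If $\chi$ is continuous and convex on $[0,1]$, then $\mathbb E\chi(M_F)\le\mathbb E\chi(M_{H_m})$.*

*Proof.* Let $A=\mathbf 1\{M_F>c\}$, a function of $\xi$, have mean $m'$. By Theorem 12.1,
$$\mathbb E(M_F-c)_+=\mathbb E[(F(X)-c)A(\xi)]\le\mathbb E[(H_m(X)-c)H_{m'}(\xi)]\le\mathbb E(M_{H_m}-c)_+ .$$
Affine functions $\chi$ give equality. The claim follows for piecewise linear convex $\chi$, and then by uniform approximation. ∎

**Proposition 8.1 (Differential form of Borell's inequality).** *We have $J_{r,\kappa}(F)\le J_{r,\kappa}(H_m)$. If $\kappa>0$ and $0<m<1$, equality holds only for indicators of half-spaces.*

*Proof.* Put $v_F=\mathbb E[F(X)G\mid\xi]$. By (7.1) with $k=0,1$,
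$$J(F)=\mathbb E\big[M_F^2+\kappa|v_F|^2\big].\tag{8.1}$$
Let $I=\varphi\circ\Phi^{-1}$, and fix a unit vector $w$. Among $[0,1]$-valued functions of $G$ with mean $u$, the covariance with $w^\top G$ is largest for $\mathbf 1\{w^\top G\ge-\Phi^{-1}(u)\}$, and only for it. The maximum is $I(u)$. Therefore $|v_F|\le I(M_F)$, with equality when $F$ is the indicator of a half-space.

Now set $\chi(u)=u^2+\kappa I(u)^2$. Since $I\,I''=-1$,
$$\chi''=2(1-\kappa)+2\kappa(I')^2\ge0 .$$
Lemma 8.1 gives $J(F)\le\mathbb E\chi(M_F)\le\mathbb E\chi(M_{H_m})=J(H_m)$.

If $\kappa>0$ and $0<m<1$, equality forces $|v_F|=I(M_F)>0$ at some $\xi$. By the uniqueness above, $F$ is then almost everywhere the indicator of a half-space. ∎

## 9 Averaging over orientations

We return to the values of $r$ and $\kappa$ in Section 3 and take $d\ge2$. For one coordinate, whose index we drop, define
$$c_k(\xi)=\mathbb E[h_k(G)\bar z\mid\xi],\qquad e_k(\xi)=\mathbb E[h_k(X)\bar z\mid\xi],\qquad b_k=\mathbb E\,e_k^2 .$$
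Then
$$e_0=0,\qquad e_1=\sqrt{1-r}\;c_1,\qquad e_2=\sqrt{1-r}\,\big(\sqrt{2r}\,\xi c_1+\sqrt{1-r}\,c_2\big).\tag{9.1}$$
In particular, $b_1=\kappa(1-r)$. The bins are symmetric, so $e_1$ is odd and $e_2$ is even. Hence $\mathbb E\,e_1e_2=0$.

We use the polar decomposition of Gaussian space (Dunkl and Xu, 2014, Chapter 5). Let $V_{\ell,k}$ consist of the functions $L_k^a(|X|^2/2)Y(X)$. Here $Y$ is a homogeneous harmonic polynomial of degree $\ell$, $a=\ell+d/2-1$, and $L_k^a$ is the Laguerre polynomial. Then $\mathcal H_N$ is the orthogonal sum of the $V_{\ell,k}$ with $\ell+2k=N$. Write $F_{\ell,k}$ for the projections.

With $t=|X|^2/2$ and $L=L^a_k$, the identities (12.1) give
$$\Delta(LY)=2\big(tL''+(a+1)L'\big)Y=-2(k+a)L_{k-1}^aY .$$
Using the norms in (12.2), we obtain
$$\|\Delta F_N\|^2=\sum_{\ell+2k=N}2k(d+2\ell+2k-2)\|F_{\ell,k}\|^2 .\tag{9.2}$$

Define
$$\omega_{\ell,k}=r^{\ell+2k}+\ell b_1r^{\ell+2k-1}+kb_2r^{\ell+2k-2},\qquad Q_\infty(F)=\sum_{\ell,k}\omega_{\ell,k}\|F_{\ell,k}\|^2 .$$

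**Lemma 9.1 (Comparison of the multipliers).** *We have $\omega_{\ell,0}=\lambda_\ell$, and $0\le\omega_{\ell,k}<\lambda_{\ell+k}$ for $k\ge1$.*

*Proof.* Only the strict inequality needs proof. Lemma 12.1 gives $b_2<b_1+r(1-r)$, so
$$\omega_{\ell,k}<r^{\ell+k}\big[r^k+k(1-r)r^{k-1}\big]+b_1r^{\ell+k-1}\big[\ell r^k+kr^{k-1}\big].$$
The first bracket is at most $1$, and the second is at most $\ell+k$. ∎

**Proposition 9.1 (Captured part in a random orientation).** *As $d\to\infty$,*
$$\sup_{\|F\|\le1}\mathbb E_U\big|Q(F_U)-Q_\infty(F)\big|\to0 .$$

*Proof.* Fix an integer $K$ and let $\|F\|\le1$. Denote the columns of $U$ by $u_1,\dots,u_d$. Let $u,u'$ be independent uniform unit vectors.

**High degrees.** Suppose that $F_N=0$ for $N\le K$. Given $\xi$, the variable $\bar z_j$ is a centered function of $G_j$ of unit norm. Cauchy–Schwarz and rotation invariance give
$$Q(F_U)\le\|F^{[0]}\|^2+\sum_{k\ge1}\sum_j\big\|\mathbb E[F(X)h_k(u_j^\top G)\mid\xi]\big\|^2 .$$
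For $k=1,2$, the inner sum is at most $\|F^{[k]}\|^2$, by Bessel's inequality.

For $k\ge3$, the family $h_k(u^\top G)$, indexed by the sphere, has Gram kernel $(u^\top u')^k$. By Schur's test, the operator norm of this kernel is at most
$$\mathbb E|u^\top u'|^3\le\big(\mathbb E(u^\top u')^4\big)^{3/4}\le3d^{-3/2}.$$
The inner sum therefore has expectation at most $3d^{-1/2}\|F^{[k]}\|^2$. By (7.1),
$$\mathbb E_UQ(F_U)\le\mathbb P\big(\mathrm{Bin}(K,1-r)\le2\big)+3d^{-1/2}.\tag{9.3}$$

**Low degrees.** Suppose that $F$ is a polynomial of degree at most $K$. Implicit constants depend only on $K$ and $\nu$. By independence of the coordinates,
$$\mathbb E[h_{\mathbf n}(X)\bar z_j\mid\xi]=e_{n_j}(\xi_j)\prod_{i\ne j}r^{n_i/2}h_{n_i}(\xi_i).$$
Since $e_0,e_1,e_2$ are orthogonal, $Q$ is diagonal on the $h_{\mathbf n}$ with $\mathbf n\in\{0,1,2\}^d$. If such an $\mathbf n$ has $\ell$ ones and $k$ twos, and $N=\ell+2k$, then
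$$Q(h_{\mathbf n})=\omega_{\ell,k}=\lambda_N+k\delta_N,\qquad\delta_N=(b_2-2rb_1)r^{N-2}.\tag{9.4}$$
Here $k=\frac12\sum_jn_j(n_j-1)$. On the span of these $h_{\mathbf n}$, the form $Q$ thus agrees with
$$\widetilde Q(F)=\sum_{N\le K}\Big(\lambda_N\|F_N\|^2+\frac{\delta_N}2\sum_j\|\partial_j^2F_N\|^2\Big).$$
Both forms are bounded uniformly in $d$. The remaining terms of $F$ have some $n_j\ge3$, so their squared norm is at most $R(F)=\sum_j\|\partial_j^3F\|^2$. Consequently,
$$|Q(F)-\widetilde Q(F)|=O\big(R(F)^{1/2}\big).\tag{9.5}$$

For a symmetric matrix $A$ and a symmetric tensor $T$ of order three, with Frobenius norms, Wick's formula gives
$$\mathbb E(u^\top Au)^2=\frac{2|A|^2+(\operatorname{tr}A)^2}{d(d+2)},\qquad \mathbb E\,T(u,u,u)^2=\frac{6|T|^2+9|\operatorname{tr}T|^2}{d(d+2)(d+4)}\le\frac{15|T|^2}{d^2}.$$
Since $\mathbb E|\nabla^iF|^2\le K^i$, the second formula gives $\mathbb E_UR(F_U)\le15K^3/d$.

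Next, the quantity
$$\sum_j\|\partial_{u_j}^2F_N\|^2-\frac1d\|\Delta F_N\|^2$$
is nonnegative by Cauchy–Schwarz. By the first formula, its mean is at most $2K^2/d$. By (9.2),
$$\frac1{2d}\|\Delta F_N\|^2=\sum_{\ell+2k=N}k\|F_{\ell,k}\|^2+O(1/d).$$
Hence $\mathbb E_U|\widetilde Q(F_U)-Q_\infty(F)|=O(1/d)$. Together with (9.5), this yields
$$\mathbb E_U|Q(F_U)-Q_\infty(F)|=O(d^{-1/2}).\tag{9.6}$$

**Conclusion.** Split a general $F$ at degree $K$, as $F=F^\le+F^>$. The seminorm property gives $|Q(F_U)-Q(F^\le_U)|\le2Q(F^>_U)^{1/2}$. Lemma 9.1 gives $Q_\infty(F^>)\le\lambda_{\lceil K/2\rceil}$. Apply (9.3) and (9.6), let $d\to\infty$, and then let $K\to\infty$. ∎

We now turn the radius into a coordinate. Let $y$ be a standard normal variable independent of $X$. Let $\varrho_d$ be the increasing function for which $\varrho_d(y)$ has the law of $|X|$. Define a function on $\mathbb R^{d+1}$ by
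$$F^\uparrow(X,y)=F\big(\varrho_d(y)\,X/|X|\big).$$
The map $F\mapsto F^\uparrow$ is a linear isometry, and $F^\uparrow$ has the same distribution as $F$.

**Lemma 9.2 (Lifting).** *Uniformly over $\|F\|\le1$, as $d\to\infty$,*
$$\sum_{\ell,k}\lambda_{\ell+k}\|F_{\ell,k}\|^2\le J(F^\uparrow)+o(1).$$

*Proof.* Let $\phi_{\ell,k}(t)$ be $(-1)^kt^\ell L_k^a(t^2/2)$, divided by its norm under the law of $|X|$. By (12.2), the squared norm is
$$\binom{k+a}k\,\mathbb E|X|^{2\ell}\sim\frac{a^kd^\ell}{k!}.$$
The central limit theorem gives $\varrho_d(y)^2/2=a+\sqrt a\,(y+o(1))$. So (12.3) yields $\phi_{\ell,k}(\varrho_d(y))\to h_k(y)$ pointwise. All these functions have norm one, so the convergence also holds in $L^2$.

Write $F_{\ell,k}=\|F_{\ell,k}\|E_{\ell,k}$, where $E_{\ell,k}=\phi_{\ell,k}(|X|)Y_{\ell,k}(X/|X|)$ and $Y_{\ell,k}$ is a spherical harmonic of degree $\ell$ and norm one. Set
$$\widetilde E_{\ell,k}=h_k(y)\,\phi_{\ell,0}(|X|)\,Y_{\ell,k}(X/|X|).$$
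These functions are orthonormal. Each is $h_k(y)$ times a homogeneous harmonic polynomial of degree $\ell$, so it lies in the space $\mathcal H_{\ell+k}$ of $\mathbb R^{d+1}$. Moreover,
$$\langle E_{\ell,k}^\uparrow,\widetilde E_{\ell,k}\rangle=\mathbb E\big[\phi_{\ell,k}(\varrho_d(y))h_k(y)\big]\;\mathbb E\big[\phi_{\ell,0}(\varrho_d(y))\big]\to1,$$
at a rate that does not depend on $Y_{\ell,k}$. Thus $\langle F^\uparrow,\widetilde E_{\ell,k}\rangle=\|F_{\ell,k}\|+o(1)$, uniformly in $F$.

For fixed $K$, Bessel's inequality in each $\mathcal H_N$ now gives
$$J(F^\uparrow)\ge\sum_{\ell+k\le K}\lambda_{\ell+k}\|F_{\ell,k}\|^2-o(1).$$
The omitted terms sum to at most $\lambda_K$, which tends to zero as $K\to\infty$. ∎

## 10 Proof of the main result

**Parts (a) and (b).** The loss is quadratic and unchanged by adding a constant to $f$. We may therefore assume that $F$ is centered and of norm one. Part (a) follows from (7.2) and Proposition 9.1.

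Since $F_{0,0}=0$, Lemma 9.1 gives $Q_\infty(F)\le\lambda_1=1-(1-r)(1-\kappa)$. For linear $F$, (9.4) gives $Q(F)=\lambda_1$. This proves (b).

**Part (c).** A classifier has $\|F\|^2=m$. Hence $\bar{\mathcal L}(f)=m-Q_\infty(F)+o(1)$, uniformly in $f$. Lemmas 9.1 and 9.2 and Proposition 8.1 give
$$Q_\infty(F)\le\sum_{\ell,k}\lambda_{\ell+k}\|F_{\ell,k}\|^2\le J(F^\uparrow)+o(1)\le J(H_m)+o(1).\tag{10.1}$$
This is the lower bound.

The multipliers $\omega_{\ell,k}$ and $\lambda_{\ell+2k}$ agree for $k=0$, and both lie in $[0,\lambda_{\ell+k}]$. So
$$|Q_\infty(F)-J(F)|\le\sum_{\ell\ge0,\ k\ge1}\lambda_{\ell+k}\|F_{\ell,k}\|^2.\tag{10.2}$$
For a linear classifier with unit normal $w$, the component $F_N$ is a multiple of $h_N(w^\top X)$. Thus $\|\Delta F_N\|^2\le N^2\|F_N\|^2$. By (9.2), the right side of (10.2) is at most $\sup_NN^2\lambda_{\lceil N/2\rceil}/(2d)=O(1/d)$. Since $J(F)=J(H_m)$, the upper bound follows.

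**Near equality.** Suppose that $\bar{\mathcal L}(f_d)\to\Psi(m,r,\kappa)$, and let $F$ correspond to $f_d$. The gap in the first inequality of (10.1) then tends to zero. Lemma 9.1 is strict, so $\|F_{\ell,k}\|\to0$ for all fixed $\ell$ and $k\ge1$. By (10.2) and $\lambda_N\to0$, we get $J_{r,\kappa}(F)\to J_{r,\kappa}(H_m)$.

Now $J_{r,\kappa}=(1-\kappa)J_{r,0}+\kappa J_{r,1}$, and $H_m$ maximizes both terms. Also $\kappa<1$, because a binary variable is not perfectly correlated with a Gaussian one. It follows that $S_F(r)\to\Lambda_m(r)$, and Theorem 12.2 completes the proof. ∎

## 11 The two variants

### 11.1 Proof of Theorem 3.2

Let $\Omega_1(b)$ be the penalty of the vector $(b/\sqrt{1-\rho},0,\dots,0)$. It is nondecreasing in $b\ge0$, and $\Omega(\beta)\ge\Omega_1(\sqrt{1-\rho}\,|\beta|)$. For $u\in(0,1)$ and a standard normal $Z$, define
$$\psi(u)=\inf_{a\in\mathbb R,\ b\ge0}\Big\{\mathbb E\,C\big(\mathbf 1\{Z\ge-\Phi^{-1}(u)\},\,a+bZ\big)+\Omega_1(b)\Big\}.$$

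**One instance.** Given $\xi$, any surrogate has the form $a+bZ$, with $b=\sqrt{1-\rho}\,|\beta|$ and $Z$ a unit linear form in $G$. Since $C(1,\cdot)-C(0,\cdot)$ is nonincreasing, moving the positive class to the largest values of $Z$, with its probability unchanged, cannot increase the cost. The local loss is therefore at least $\psi(M_F)$. Equality holds for $\mathbf 1\{x_1\ge t\}$.

**Concavity of $\psi$.** Let $0<u_0<u<u_1<1$. Let $W$ be a Brownian motion and $A=\{W_1\ge-\Phi^{-1}(u)\}$. The conditional probability of $A$ at time $t$ is
$$m_t=\Phi\Big(\frac{W_t+\Phi^{-1}(u)}{\sqrt{1-t}}\Big).$$
This bounded continuous martingale starts at $u$ and tends to $0$ or $1$. It exits $(u_0,u_1)$ at a time $T<1$, with $m_T\in\{u_0,u_1\}$ and $\mathbb E\,m_T=u$.

Given the past up to $T$, we have $W_1=W_T+\sqrt{1-T}\,Z$ with $Z$ standard normal, and $A=\{Z\ge-\Phi^{-1}(m_T)\}$. Also, $a+bW_1$ is affine in $Z$, with slope in $[0,b]$. Hence
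$$\mathbb E\,C(\mathbf 1_A,a+bW_1)+\Omega_1(b)\ge\mathbb E\,\psi(m_T).$$
Taking the infimum over $a,b$ gives $\psi(u)\ge\mathbb E\psi(m_T)$, which is concavity.

**Conclusion.** The function $\psi$ is nonnegative, and the choice $a=b=0$ shows that it is bounded. It therefore extends continuously to $[0,1]$. Lemma 8.1, applied to $-\psi$, proves the first claim. For the squared loss without penalty, (8.1) gives $\mathcal L^{\rm c}(f)=m-J_{r,1}(F)$. Proposition 8.1 then proves the second claim. ∎

### 11.2 Proof of Theorem 3.3

**Exact formulas.** Let $g:\{1,\dots,p\}^d\to[0,1]$ be the $P_0$-mean of $f$ on each cell. By Jensen's inequality, its influences are at most those of $f$. Let $g=\sum_{A\subseteq\{1,\dots,d\}}g_A$ be its orthogonal (ANOVA) decomposition. Define $S_g$ and $J(g)$ as before, with $g_N=\sum_{|A|=N}g_A$.

Under the weighted law, each feature independently keeps the bin of $\xi$ with probability $\eta$, and otherwise draws a uniform bin. The law inside the bins is unchanged. So the $z_j$ are independent with mean $\alpha=\eta+(1-\eta)/p$, and $x$ has marginal law $P_0$. Furthermore,
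$$M:=\mathbb E[f(x)\mid\xi]=\sum_A\eta^{|A|}g_A,\qquad D_j:=\mathbb E[f(x)\mid\xi,z_j=1]-M=(1-\eta)\sum_{A\ni j}\eta^{|A|-1}g_A,$$
with $g_A$ evaluated at the cell of $\xi$.

The surrogate is $M+\sum_jD_j(z_j-\alpha)/(1-\alpha)$. Its value at $z=\mathbf 1$ is $M+\sum_jD_j$. Its second moment given $\xi$ is $M^2+\frac\alpha{1-\alpha}\sum_jD_j^2$. Since $\frac\alpha{1-\alpha}(1-\eta)^2=\kappa_p(1-\eta^2)$, averaging over $\xi$ gives
$$\mathcal L^{\rm def}(f)=m-J_{\eta^2,\kappa_p}(g),\qquad\mathbb E\big[f(\xi)(f(\xi)-\hat f(\xi))\big]=m-J_{\eta,1}(g).$$

**Lower bounds.** For $\nu\ge\nu_0$, we have $\eta\le\eta_0$ for some $\eta_0<1$. It suffices to show that, when the influences of $g$ are small enough,
$$J_{t,\kappa}(g)\le J_{t,\kappa}(H_m)+\varepsilon\qquad\text{for all }t\in(0,\eta_0],\ \kappa\in[0,1].\tag{11.1}$$
Take $\tilde g$ and $g^*$ from Theorem 12.3. Since $\|\tilde g_N\|=(1-\gamma)^N\|g_N\|$,
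$$J(g)\le J(\tilde g)+2\gamma\sup_NN\lambda_N .$$
The supremum is bounded in terms of $\eta_0$. The mean $m^*$ of $g^*$ is within $\delta$ of $m$. Proposition 8.1 and the seminorm property give
$$\sqrt{J(\tilde g)}\le\sqrt{J(g^*)}+\delta\le\sqrt{J(H_{m^*})}+\delta\le\sqrt{J(H_m)}+\sqrt\delta+\delta .$$
Choosing $\gamma$ and $\delta$ small proves (11.1).

**Sharpness.** Give the $p$ bins scores of mean zero and variance one. Let $f_d$ indicate that the $d$ scores sum to at most $\sqrt d\,\Phi^{-1}(m)$. By the Berry–Esseen theorem, its mean tends to $m$ and its influences are $O(d^{-1/2})$. The bivariate central limit theorem gives $S_{f_d}\to\Lambda_m$ on $(0,1)$. These functions are convex, so their derivatives converge as well. ∎

## 12 Technical lemmas

### 12.1 Gaussian integrals

The fractions of $h_1(X_j)$ and $h_2(X_j)$ captured by LIME are $r+b_1$ and $r^2+b_2$. We show that the second is smaller.

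**Lemma 12.1 (Quartiles).** *For every $\nu>0$, we have $b_2<b_1+r(1-r)$.*

*Proof.* By (9.1), we must show that $\mathbb E\,T<r$, where
$$T=\big(\sqrt{2r}\,\xi c_1+\sqrt{1-r}\,c_2\big)^2-c_1^2 .$$
Recall that $q=0.6744\ldots$, so $q^2<0.455$. Note also that $s^2\ge3/4$ and that $r$ increases with $\rho$.

**Inner bins.** Let $|\xi|<q$. Since $2\xi^2<1$, Cauchy–Schwarz gives $T\le(1-r+2r\xi^2)c_2^2$. The Gaussian density decreases in $|\xi|$, so $\mathbb E[\xi^2\mid|\xi|<q]\le q^2/3$. Hence
$$\mathbb E[T;|\xi|<q]\le\tfrac12(1-0.69r)\,\bar c,\qquad\bar c=\sup_{|\xi|<q}c_2^2 .\tag{i}$$

Here $z$ indicates that $G\in[t_0,t_1)$, where $t_0\le0\le t_1$ and $t_1-t_0=q/\sqrt{1-\rho}$. Thus $\alpha\le0.27/\sqrt{1-\rho}$. Moreover,
$$\mathbb E[(G^2-1)z\mid\xi]=t_0\varphi(t_0)-t_1\varphi(t_1)\in[-\alpha,0].$$
Therefore $c_2^2\le\alpha/(2(1-\alpha))$. We also have $c_2^2\le1$.

**Outer bins.** By symmetry, let $\xi>q$. Then $z=\mathbf 1\{G\ge t\}$, with $t=(q-\rho\xi)/\sqrt{1-\rho}$. We get $c_1^2=\varphi(t)^2/(\Phi(t)\Phi(-t))$ and $c_2=tc_1/\sqrt2$. Substituting,
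$$T=c_1^2\Big[\tfrac12\big(q/s+\sqrt r\,\xi\big)^2-1\Big].$$
Comparing a centered square with its circumscribed disc gives $(2\Phi(t)-1)^2\le1-e^{-t^2}$. Equivalently, $c_1^2\le2/\pi$.

Apply $(a+b)^2\le(1+w)a^2+(1+1/w)b^2$ with $a=q/s$ and $b=\sqrt r\,\xi$, and use $\mathbb E\xi^2=1$. The choices $w=9/4$ and $w=1/2$ give, respectively,
$$\mathbb E[T;|\xi|>q]\le0.46\,r,\tag{ii}$$
$$\mathbb E[T;|\xi|>q]\le\frac3\pi\,r-0.545\,\mathbb E[c_1^2;|\xi|>q].\tag{iii}$$

**The case $\rho\ge3/7$.** By (ii), it suffices that the bound in (i) be less than $0.54r$. The table checks this.

| Range of $\rho$ | $r$ at least | $\bar c$ at most | Bound (i) at most | $0.54r$ at least |
|---|---|---|---|---|
| $[3/7,1/2]$ | $9/37$ | $0.31$ | $0.130$ | $0.131$ |
| $[1/2,2/3]$ | $1/3$ | $0.44$ | $0.170$ | $0.180$ |
| $[2/3,1)$ | $4/7$ | $1$ | $0.303$ | $0.308$ |

**The case $\rho\le3/7$.** Now $\bar c\le0.28$, so the bound in (i) is at most $0.14$. The event $q<|\xi|\le4q$ has probability greater than $0.49$, and $|t|\le q$ on it.

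On $[1/4,3/4]$, the function $I(u)^2-0.53u(1-u)$ has second derivative $2(\Phi^{-1}(u)^2-0.47)<0$. It is positive at both endpoints, since $\varphi(q)^2>0.1$. Hence $c_1^2\ge0.53$ when $|t|\le q$.

As $0.545\cdot0.49\cdot0.53>0.14$, adding (i) and (iii) gives $\mathbb E\,T<3r/\pi<r$. ∎

### 12.2 External results

**Laguerre polynomials** (Olver et al., 2010, Chapter 18). For $L=L_k^a$, with $L^a_{-1}=0$,
$$tL''+(a+1-t)L'+kL=0,\qquad tL'=kL-(k+a)L_{k-1}^a,\tag{12.1}$$
$$\frac1{\Gamma(a+1)}\int_0^\infty L(t)^2\,t^ae^{-t}\,dt=\binom{k+a}k .\tag{12.2}$$
As $a\to\infty$, locally uniformly in $y$,
$$(-1)^k\sqrt{k!}\;a^{-k/2}L_k^a(a+\sqrt a\,y)\to h_k(y).\tag{12.3}$$

**Theorem 12.1** (Borell, 1985; see Mossel and Neeman, 2015, Theorem 1.2 and Section 1.6). *Let $X,\xi$ be jointly Gaussian standard vectors with $\mathbb E[X\xi^\top]=t\,\mathrm{Id}$, where $0<t<1$. If the functions $F$ and $A$ take values in $[0,1]$ and have means $m$ and $m'$, then $\mathbb E[F(X)A(\xi)]\le\mathbb E[H_m(X)H_{m'}(\xi)]$.*

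**Theorem 12.2** (Mossel and Neeman, 2015, Theorem 1.4, for indicators). *For $m,r\in(0,1)$ and $\varepsilon>0$, there is $\delta>0$, independent of the dimension, with the following property. Every indicator $F$ of Gaussian mean $m$ with $S_F(r)\ge\Lambda_m(r)-\delta$ is within $\varepsilon$ in $L^1$ of the indicator of a half-space.*

**Theorem 12.3** (Invariance principle; Mossel et al., 2010, Theorem 3.20). *For $p\ge2$ and $\gamma,\delta\in(0,1)$, there is $\tau>0$ with the following property. Let $g:\{1,\dots,p\}^d\to[0,1]$ have all influences at most $\tau$ under the uniform law. Expand $g$ multilinearly, using an orthonormal basis of the centered functions of each coordinate. Obtain $\tilde g$ by multiplying the terms of degree $N$ by $(1-\gamma)^N$ and replacing the basis functions by independent standard Gaussian variables. Then the truncation $g^*$ of $\tilde g$ to $[0,1]$ satisfies $\|\tilde g-g^*\|\le\delta$.*
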